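\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\setA}{\mathscr{A}}
\newcommand{\setB}{\mathscr{B}}
\newcommand{\setC}{\mathscr{C}}
\newcommand{\setM}{\mathscr{M}}
\newcommand{\setN}{\mathscr{N}}
\newcommand{\setP}{\mathscr{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\per}{\mu_{\mathrm{per}}}
\newcommand{\gx}{\mathsf{x}}
\newcommand{\gy}{\mathsf{y}}
\newcommand{\gz}{\mathsf{z}}
\newcommand{\gt}{\mathsf{t}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\tr}{tr}

\title{Robust failure of the Berger--Wang formula\\ for the lower minimax joint spectral radius}
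\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kozyakin's lower and upper minimax joint spectral radii, $\mu(\setA,\setB)$ and $\eta(\setA,\setB)$, measure the growth of products $A_nB_n\cdots A_1B_1$ in which a disturbance selects the $(N\times M)$-matrices $A_i\in\setA$ and a controller selects the $(M\times N)$-matrices $B_i\in\setB$. Kozyakin asked whether norms can be replaced by spectral radii in their definitions, as in the Berger--Wang formula.

We show that for all $N,M\ge2$ the formula for $\mu$ fails on a nonempty \emph{open} set of pairs of finite sets of suitably large cardinalities. On this set every periodic disturbance can be stabilized, but some aperiodic disturbance cannot. Moreover, stabilizability is undecidable even when the answer is promised to be constant on a given ball of pairs. In the positive direction, if all products $AB$ are invertible and periodic disturbances can be stabilized at a common exponential rate, then all disturbances can be stabilized after an arbitrarily small enlargement of $\setB$. The formula for $\eta$ also fails in general, but holds outside a proper algebraic set when $N\le M$ and $\setA$ has at least two elements.
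\end{abstract}

\section{Introduction}

The largest and smallest exponential growth rates of products $A_n\cdots A_1$ with factors from a finite set $\setA$ are the joint spectral radius $\rho(\setA)$ of Rota and Strang~\cite{RS} and the lower spectral radius $\check\rho(\setA)$ of Gurvits~\cite{Gur}. Both are defined through norms, and both can be recovered from the spectral radii of the products. For $\rho(\setA)$ this is the Berger--Wang theorem~\cite{BW}; for $\check\rho(\setA)$ see~\cite{Gur}. The Berger--Wang theorem says that periodic switching comes arbitrarily close to the worst case. It supplies the convergent lower bounds that make $\rho(\setA)$ computable to any precision.

Kozyakin~\cite{Koz} combined the two radii into the lower and upper minimax joint spectral radii $\mu(\setA,\setB)$ and $\eta(\setA,\setB)$. He proved that they characterize two kinds of stabilizability of the system $x(n)=A_nB_nx(n-1)$, where $A_n\in\setA$ is a disturbance and $B_n\in\setB$ is a control. He established their Berger--Wang formulas for hourglass sets of positive matrices, and asked whether the formulas always hold and, if not, for which sets they do. For $\mu$ this raises a practical question. Can one certify that a controller copes with all disturbances by examining the periodic ones?

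Our main result is that one cannot, and that discarding exceptional systems does not help. Already for $2\times2$ matrices there is an open set of finite pairs on which the spectral version of $\mu$ is as small, and $\mu$ itself as large, as we wish (Theorem~\ref{T:open}). The same construction makes stabilizability undecidable on whole balls of pairs. Hence no computable system of lower bounds for $\mu$ can replace the Berger--Wang formula, even on a dense set of inputs (Theorem~\ref{T:undec}). We also give two positive results. Under an invertibility assumption the formula for $\mu$, with an upper limit, holds wherever $\mu$ is continuous in the Hausdorff metric (Theorem~\ref{T:slack}). The formulas for $\eta$ hold under a spanning condition (Theorem~\ref{T:eta}).

We know of no earlier answer to Kozyakin's question. The closest results are the following. For uncontrolled systems in continuous time, Morris~\cite{Mor} showed that stability under periodic switching does not imply stability; there the exponential rates do not differ. Dai~\cite{Dai} derived uniform stability from robust periodic stability, again without a controller. Bochi and Morris~\cite{BM} determined the points of continuity of $\check\rho$ on compact sets of invertible matrices. Undecidability of the inequality $\mu<1$ at individual inputs follows from that of matrix mortality~\cite{TB}, which is now known for $2\times2$ integer matrices~\cite{QSDL}. Further undecidability results were obtained in~\cite{ACD} for games with alternating moves, whose values can be approximated under a positivity assumption~\cite{AGMM}. These undecidability proofs test whether a product vanishes exactly. The point of our construction is that it survives every sufficiently small perturbation of the matrices.

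Several ideas in the proof are borrowed. As in~\cite{ACD}, one player exhibits a computation and the other punishes errors. As in~\cite{BM}, growth is cancelled by sending an expanded direction to a contracted one. Lower bounds come from the classical ping-pong argument, compare~\cite{ABY}, and the overlapping contractions given to the controller are a simple form of the blenders of~\cite{BD}. What we add is a mechanism in which the disturbance is able to correct the errors caused by the perturbation, and the controller is able to force it to do so.

The paper is organized as follows. Section~\ref{S:def} recalls the definitions. Sections~\ref{S:mu} and~\ref{S:eta} state the results on $\mu$ and $\eta$. Section~\ref{S:comments} contains comments and open problems. All the theorems are proved in Section~\ref{S:proofs}.

\section{Minimax joint spectral radii and stabilizability}\label{S:def}

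Let $\setM(N,M)$ be the space of real $(N\times M)$-matrices. Norms of vectors are Euclidean, and norms of matrices are the induced ones. For nonempty compact sets $\setA\subset\setM(N,M)$ and $\setB\subset\setM(M,N)$ put
\[
\mu_n=\max_{A_i\in\setA}\min_{B_i\in\setB}\|A_nB_n\cdots A_1B_1\|,\qquad
\eta_n=\min_{B_i\in\setB}\max_{A_i\in\setA}\|A_nB_n\cdots A_1B_1\|.
\]
These sequences are submultiplicative~\cite{Koz}. The \emph{lower} and \emph{upper minimax joint spectral radii} are
\[
\mu(\setA,\setB)=\lim_{n\to\infty}\mu_n^{1/n}=\inf_n\mu_n^{1/n},\qquad
\eta(\setA,\setB)=\lim_{n\to\infty}\eta_n^{1/n}=\inf_n\eta_n^{1/n}.
\]

\begin{definition}
The pair $(\setA,\setB)$ is \emph{path-dependent stabilizable}, or simply \emph{stabilizable}, if for every sequence $\{A_n\in\setA\}$ there is a sequence $\{B_n\in\setB\}$ with $A_nB_n\cdots A_1B_1\to0$.
\end{definition}

By~\cite{Koz}, a pair of finite sets is stabilizable if and only if $\mu(\setA,\setB)<1$.

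Define $\bar\mu_n$ and $\bar\eta_n$ in the same way as $\mu_n$ and $\eta_n$, with the spectral radius $\rho(\cdot)$ in place of the norm. Let $\hat\mu$ and $\check\mu$ be the upper and lower limits of $\bar\mu_n^{1/n}$, and let $\hat\eta$ and $\check\eta$ be those of $\bar\eta_n^{1/n}$. Then $\check\mu\le\hat\mu\le\mu$ and $\check\eta\le\hat\eta\le\eta$. The problem posed in~\cite{Koz} is whether any of the equalities
\begin{equation}\label{E:BW}
\mu=\hat\mu,\qquad\mu=\check\mu,\qquad\eta=\hat\eta,\qquad\eta=\check\eta
\end{equation}
holds in general.

The best rate that can be guaranteed against periodic disturbances is
\[
\per(\setA,\setB)=\sup_{n\ge1}\ \sup_{A_i\in\setA}\check\rho(A_n\setB\cdots A_1\setB)^{1/n}.
\]
Here $A_n\setB\cdots A_1\setB$ is the set of the products $A_nB_n\cdots A_1B_1$ with $B_i\in\setB$, and $\check\rho(\mathscr X)=\lim_m\min_{X_i\in\mathscr X}\|X_m\cdots X_1\|^{1/m}$. Every product of $m$ matrices from $\mathscr X$ has spectral radius at least $\check\rho(\mathscr X)^m$. Therefore
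\begin{equation}\label{E:chain}
\per\le\hat\mu\le\mu.
\end{equation}
If $\per<1$, then every periodic disturbance is stabilized by a periodic control.

We regard pairs of finite sets as points of the space $\setP_{k,l}=\setM(N,M)^k\times\setM(M,N)^l$, allowing repetitions. Balls in $\setP_{k,l}$ are open Euclidean balls of positive radius.

\section{The Berger--Wang formula for the lower minimax radius}\label{S:mu}

The next two theorems are the main results of the paper.

\begin{theorem}\label{T:open}
Let $N,M\ge2$ and $K>1$. There are integers $k,l$ and a ball in $\setP_{k,l}$ at every point of which
\[
\check\mu(\setA,\setB)\le\hat\mu(\setA,\setB)<\frac1K,\qquad\mu(\setA,\setB)>K.
\]
For each pair in this ball, every periodic disturbance is stabilized by a periodic control, but the pair is not stabilizable.
\end{theorem}

\begin{theorem}\label{T:undec}
Fix $N,M\ge2$ and an integer $K>1$. In the following assertions $k$ and $l$ are part of the input.
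\begin{enumerate}[\rm(i)]
\item Suppose we are given a ball in $\setP_{k,l}$ with rational centre and radius, and are promised that either $\mu<1/K$ on the whole ball or $\mu>K$ on the whole ball. No algorithm decides which is the case.
\item Suppose an algorithm takes pairs of finite sets of rational matrices and never halts on a stabilizable pair. Then there is a ball in some $\setP_{k,l}$ on which $\mu>K$ and at no rational point of which the algorithm halts.
\end{enumerate}
\end{theorem}

These theorems concern perturbations that move the matrices. The picture changes if the controller may also receive new matrices close to the old ones. For $\varepsilon>0$ put
\[
\setB_\varepsilon=\{BO:~B\in\setB,~O\in\mathrm O(N),~\|O-I\|\le\varepsilon\},
\]
where $\mathrm O(N)$ is the orthogonal group.

\begin{theorem}\label{T:slack}
Let $\setA$ and $\setB$ be compact, and let $AB$ be invertible for all $A\in\setA$, $B\in\setB$. Then
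\begin{equation}\label{E:slack}
\mu(\setA,\setB_\varepsilon)\le\per(\setA,\setB)\qquad\text{for every }\varepsilon>0.
\end{equation}
If, in addition, $\mu(\setA,\cdot)$ is continuous at $\setB$ in the Hausdorff metric, then $\per=\hat\mu=\mu$ at $(\setA,\setB)$. For $N\le M$ these equalities hold on a residual subset of the space of pairs of compact sets with the Hausdorff metric.
\end{theorem}

\section{The Berger--Wang formula for the upper minimax radius}\label{S:eta}

The last two equalities in~\eqref{E:BW} fail for a simple reason.

\begin{example}
Let
\[
\setA=\left\{\begin{bmatrix}1&0\\0&0\end{bmatrix},\begin{bmatrix}0&0\\0&1\end{bmatrix}\right\},\qquad
\setB=\left\{\begin{bmatrix}1&0\\0&1\end{bmatrix},\begin{bmatrix}0&1\\1&0\end{bmatrix}\right\}.
\]
Given the $B_i$, choose each $A_i$ so as to preserve the current image of the first basis vector. This shows that $\eta_n=1$. If exactly one of $B_1,\ldots,B_n$ differs from $I$, then every product $A_nB_n\cdots A_1B_1$ has zero trace and zero determinant. Hence $\eta=1$ and $\hat\eta=\check\eta=0$.
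\end{example}

Thus none of the four equalities~\eqref{E:BW} holds in general. For $\eta$, however, failure is exceptional in the following sense.

\begin{theorem}\label{T:eta}
Let $\setA$ and $\setB$ be finite. Suppose there is an $L$ such that, for each choice of $B_1,\ldots,B_L\in\setB$, the products $A_LB_L\cdots A_1B_1$ with $A_i\in\setA$ span $\setM(N,N)$. Then $\eta=\hat\eta=\check\eta$. If $N\le M$ and $k\ge2$, this condition holds outside a proper algebraic subset of $\setP_{k,l}$.
\end{theorem}

\section{Comments and open problems}\label{S:comments}

\begin{remark}
The restriction $N,M\ge2$ in Theorem~\ref{T:open} is necessary. For $N=1$ the norm equals the spectral radius. For $M=1$ each of $\mu$, $\hat\mu$, $\check\mu$ equals $\max_A\min_B|BA|$.
\end{remark}

\begin{remark}
Let $N=M=2$, and take a pair of sets of invertible matrices from the ball of Theorem~\ref{T:open}. No small displacement of its matrices makes it stabilizable. By Theorem~\ref{T:slack}, an arbitrarily small enlargement of $\setB$ does. Bochi and Morris~\cite[Section~1.4]{BM} left open whether these two kinds of perturbation can lower $\check\rho$ by different amounts. For $\mu$ they can.
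\end{remark}

The numbers $k$ and $l$ produced by our proof are very large, and we have not estimated them. The proof also depends on cancellation between entries of opposite signs. This leaves two questions.

\begin{problem}
Can $\hat\mu<\mu$ hold on a nonempty open subset of $\setP_{2,2}$?
\end{problem}

\begin{problem}
Does $\hat\mu=\mu$ hold for all finite sets of nonnegative matrices?
\end{problem}

\section{Proofs}\label{S:proofs}

\subsection{Rules and their realization by matrices}

Let $\Sigma$ be a finite alphabet, some of whose letters are called \emph{marked}. We write $|w|$ for the length of a word $w$ and $\#(w)$ for the number of its marked letters. A \emph{factor} of a word is a nonempty string of consecutive letters. A map $\pi$ from $\Sigma$ to a free group is extended to words by $\pi(a_1\ldots a_n)=\pi(a_n)\cdots\pi(a_1)$. Free groups have fixed finite bases, and $|\gamma|$ is the length of the reduced form of $\gamma$.

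\begin{definition}
A \emph{rule} consists of a map $\pi$ from $\Sigma$ to a free group $\F$, such that $\pi(w)\ne1$ for every nonempty word $w$, and a finite set $F\subset\F\setminus\{1\}$. A word $w$ with $\pi(w)\in F$ is a \emph{violation} of the rule.
\end{definition}

Given several rules, we say that a word \emph{contains a violation} if one of its factors is a violation of one of the rules. For a pair $(A^{(1)},\ldots,A^{(k)};\setB)\in\setP_{k,l}$ and a sequence of indices $\mathbf j=(j_1,\ldots,j_n)$ put
\[
\Phi(\mathbf j)=\min_{B_t\in\setB}\|A^{(j_n)}B_n\cdots A^{(j_1)}B_1\|.
\]
Given a map $a:\{1,\ldots,k\}\to\Sigma$, we say that $\mathbf j$ \emph{spells} the word $a(j_1)\ldots a(j_n)$.

\begin{proposition}\label{P:sim}
Let $N,M\ge2$, and let finitely many rules on $\Sigma$ be given. There is a constant $C>1$ such that, for every sufficiently large integer $\Lambda$, there are integers $k,l$, a map $a:\{1,\ldots,k\}\to\Sigma$ and a ball in $\setP_{k,l}$ at every point of which the following assertions hold.
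\begin{enumerate}[\rm(i)]
\item Every word $u$ of length $n$ containing no violation is spelled by some $\mathbf j$ with $\Phi(\mathbf j)\ge C^{-n}\Lambda^{\#(u)}$.
\item Let $\mathbf j$ spell a word $u=u'vu''$ of length $n$ with $|u'|=|u''|$. If $v$ contains a violation, or if $v=u$, then $\Phi(\mathbf j)\le C^n\Lambda^{\#(v)}$.
\end{enumerate}
The constant $C$ and the threshold for $\Lambda$ are computable from the rules. The ball can be computed from these data and $\Lambda$, with rational centre and radius.
\end{proposition}

We need two lemmas. The first is a version of the triangulation property of free groups used by Muller and Schupp~\cite{MS}.

\begin{lemma}\label{L:split}
Let $|\pi(a)|\le R$ for all $a\in\Sigma$. If $|w|\ge2$ and $|\pi(w)|\le R$, then $w=w_1w_2$ with nonempty words $w_1,w_2$ satisfying $|\pi(w_1)|,|\pi(w_2)|\le R$.
\end{lemma}

\begin{proof}
Consider the images of the prefixes of $w$ in the Cayley tree, with the metric $d(g,g')=|g'g^{-1}|$. It suffices to prove the following. If $n\ge2$ and all consecutive distances in a cyclic sequence of vertices $g_0,\ldots,g_n,g_0$ are at most $R$, then some $g_j$ with $0<j<n$ is within $R$ of both $g_0$ and $g_n$.

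This is clear for $n=2$. For $n>2$, let $o$ be the midpoint of the segment $[g_0,g_n]$, and choose $0<j<n$ maximizing $d(g_j,o)$. If $d(g_j,o)\le R/2$, we are done. Otherwise $g_j$ is at least as far from $o$ as $g_{j-1}$ and $g_{j+1}$ are. The four-point inequality in a tree gives
\[
d(g_{j-1},g_{j+1})+d(g_j,o)\le R+\max\{d(g_{j-1},o),d(g_{j+1},o)\}.
\]
Hence $d(g_{j-1},g_{j+1})\le R$. Delete $g_j$ and apply induction.
\end{proof}

The second lemma reduces every dimension $N$ to dimension two. Identify $\R^2$ with the first coordinate plane of $\R^N$, let $\pr$ be the orthogonal projection onto it, and put $\setC=\{\xi\ne0:\|\xi\|\le2\|\pr\xi\|\}$. We call a vector $z'$ \emph{$\theta$-close} to $z$ if $\|z'-z\|\le\theta\|z\|$.

\begin{lemma}\label{L:reduce}
Let $\mathscr G$ be a finite set of invertible $2\times2$ matrices and $\theta\in(0,1)$. There is an $\epsilon>0$ such that the following holds whenever $X_t\in\setM(N,N)$, $G_t\in\mathscr G$ and $\|X_t-G_t\oplus0\|\le\epsilon$ for $t=1,2,\ldots$\,.
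\begin{enumerate}[\rm(i)]
\item If $\xi\in\setC$, then $X_t\xi\in\setC$ and $\pr X_t\xi=G_tz$ for some $z$ that is $\theta$-close to $\pr\xi$.
\item There are invertible matrices $\tilde G_t$, depending only on $X_1,\ldots,X_t$, with $\|\tilde G_t-G_t\|\le\theta$ and the following property. For $s\le t$ and $\xi\in\setC$ we have $\pr X_t\cdots X_s\xi=\tilde G_t\cdots\tilde G_sz$ for some $z$ that is $\theta$-close to $\pr\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=\max_{G\in\mathscr G}\|G^{-1}\|$. From $\|X_t\zeta-G_t\pr\zeta\|\le\epsilon\|\zeta\|$ we obtain
\begin{equation}\label{E:cone}
\|\pr\zeta\|>3L\epsilon\|\zeta\|\quad\Longrightarrow\quad X_t\zeta\in\setC.
\end{equation}
These two facts give (i) as soon as $6L\epsilon<\theta$.

The nonzero vectors of the planes $V_0=\R^2$ and $V_t=X_tV_{t-1}$ lie in $\setC$, so $\pr$ maps each $V_t$ isomorphically onto $\R^2$. Define $\tilde G_t$ by $\tilde G_t\pr\xi=\pr X_t\xi$ for $\xi\in V_{t-1}$. Then $\|\tilde G_t-G_t\|\le2\epsilon$. Given $\xi\in\setC$, choose $\xi'\in V_{s-1}$ with $\pr X_t\cdots X_s(\xi-\xi')=0$. By (i), $X_s(\xi-\xi')\notin\setC$, and \eqref{E:cone} gives
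\[
\|\pr\xi-\pr\xi'\|\le6L\epsilon\,(\|\pr\xi\|+\|\pr\xi'\|).
\]
For small $\epsilon$ the vector $z=\pr\xi'$ is as required.
\end{proof}

\subsection{Proof of Proposition~\ref{P:sim}}

Let the rules be $(\pi_i,F_i)$, $i=1,\ldots,r$, in free groups $\F_i$ with disjoint bases. Let $\F_0$ be the free group on one further generator $\alpha$.

It is enough to construct a ball on which the bounds in (i) and (ii) hold with $\Lambda^n$ and $\Lambda^{|v|}$ in place of $\Lambda^{\#(u)}$ and $\Lambda^{\#(v)}$. Indeed, divide by $\Lambda$ every $A^{(j)}$ for which $a(j)$ is unmarked. This multiplies $\Phi(\mathbf j)$ by $\Lambda^{\#(u)-n}\le\Lambda^{\#(v)-|v|}$, and the image of the ball contains a ball.

\medskip\noindent\textbf{Step 1. Free groups acting on the projective line.}
Let $\PP$ be the set of lines through the origin in $\R^2$, with the sine of the angle as the metric $d$. When measuring distances or testing membership in subsets of $\PP$, we identify a nonzero vector with its line. If $z'$ is $\theta$-close to $z$, then $d(z,z')\le\theta$.

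For each $x\in\PP$ fix an orthonormal basis $e_x,e'_x$ with $e_x$ on the line $x$. For $\lambda>1$ define a matrix $H^\lambda_{x,y}$ by
\[
H^\lambda_{x,y}e'_x=\lambda e_y,\qquad H^\lambda_{x,y}e_x=\lambda^{-1}e'_y.
\]
Its determinant is $\pm1$, its inverse is $H^\lambda_{y,x}$, and
\begin{equation}\label{E:hyp}
d(z,x)\ge\sigma>0\quad\Longrightarrow\quad
\|H^\lambda_{x,y}z\|\ge\lambda\sigma\|z\|,\qquad d(H^\lambda_{x,y}z,y)\le\lambda^{-2}\sigma^{-1}.
\end{equation}

Let $Q$ consist of the lines at angles $0$, $30^\circ$ and $60^\circ$, and let $Q^\perp$ consist of the lines perpendicular to them. Put $\kappa=1/20$. The closed $3\kappa$-neighbourhood $\Omega$ of $Q\cup Q^\perp$ is a union of six disjoint arcs.

For each $g$ that is a generator of one of $\F_0,\ldots,\F_r$ or the inverse of such a generator, choose a point $x(g)\notin\Omega$, all these points being distinct. Choose $\sigma>0$ so that their closed $\sigma$-neighbourhoods are disjoint from each other and from $\Omega$. Identify $g$ with the matrix $H^{1/\sigma}_{x(g^{-1}),x(g)}$, and let $D_i$ be the union of the neighbourhoods belonging to $\F_i$. Applying~\eqref{E:hyp} along a reduced word gives
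\begin{equation}\label{E:pp}
\gamma\in\F_i\setminus\{1\},\quad z\notin D_i\quad\Longrightarrow\quad\gamma z\in D_i,\quad\|\gamma z\|\ge\|z\|.
\end{equation}

\medskip\noindent\textbf{Step 2. The target set and the safe set.}
Let $R$ bound the lengths of all $\pi_i(a)$ and of all elements of $F=F_1\cup\dots\cup F_r$. Let $W$ be the finite set of elements of $\F_1\cup\dots\cup\F_r$ of length at most $R$. For an invertible $2\times2$ matrix $G$ and $\gamma\in W$ put
\[
\Delta(G,\gamma)=\max_{y\in Q}d(\gamma^{-1}Gy,y).
\]
A projective map depends continuously on the images of three distinct points. We can therefore choose $\delta\in(0,\kappa/3)$, smaller than all mutual distances of the sets $\Omega,D_0,\ldots,D_r$, with the following property:
\begin{equation}\label{E:rigid}
\begin{minipage}{0.84\textwidth}
if $\gamma,\gamma'\in W$ and $\Delta(G,\gamma),\Delta(G',\gamma')\le3\delta$, then $(\gamma'\gamma)^{-1}G'G$ is $2$-Lipschitz on $\PP$ and moves each point of $Q$ by at most $\kappa$.
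\end{minipage}
\end{equation}

The \emph{target set} $T$ is the union of the compact sets in the left column below. The open set $T^+\supset T$ is the union of the sets in the middle column:
\[
\begin{array}{lll}
\{x:d(x,Q^\perp)\le\kappa\},&\{x:d(x,Q^\perp)<3\kappa\},&\\[2pt]
\gamma\{x:2\delta\le d(x,Q)\le2\kappa\},\quad&\gamma\{x:\delta<d(x,Q)<3\kappa\},\quad&\gamma\in W,\\[2pt]
\gamma\{x:d(x,Q)\le2\kappa\},&\gamma\{x:d(x,Q)<3\kappa\},&\gamma\in F.
\end{array}
\]
The \emph{safe set} is $S=\PP\setminus T^+$. Its distance $d_0$ from $T$ is positive. Since $1\notin F$, relation~\eqref{E:pp} gives $Q\cup D_0\subset S$.

For $i\ge1$ let $Y_i$ be the union of $Q$ and all $D_j$ with $0\le j\le r$, $j\ne i$. We claim that
\begin{equation}\label{E:safe}
\gamma\in\F_i\setminus(F_i\cup\{1\}),\quad d(x,Y_i)\le\delta\quad\Longrightarrow\quad\gamma x\in S\cap D_i.
\end{equation}
Indeed, $x\notin D_i$, so $\gamma x\in D_i$. Suppose that $\gamma x$ lies in one of the sets forming $T^+$. By~\eqref{E:pp} this set is indexed by some $\gamma'\in\F_i\setminus\{1\}$. Then $x\in\gamma^{-1}\gamma'\Omega$, and $x\notin D_i$ forces $\gamma'=\gamma$. As $\gamma\notin F$, we get $\delta<d(x,Q)<3\kappa$. This contradicts $d(x,Y_i)\le\delta$.

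\medskip\noindent\textbf{Step 3. The matrices.}
Put
\[
\beta=\tfrac14\min\{\delta,d_0\},\qquad\chi=\max_{i,a}\|\pi_i(a)\|\,\|\pi_i(a)^{-1}\|,\qquad\tau=\frac{\beta}{5\chi},
\]
and let $U=\{h\in\setM(2,2):\|h-I\|\le\tau\}$. Taking the inverses of a sufficiently fine net in $U$, we obtain a finite set $\setN\subset U^{-1}$ and a number $\theta\in(0,\tau]$ such that
\begin{equation}\label{E:steer}
\begin{minipage}{0.84\textwidth}
for each $h\in U$ there is $g\in\setN$ such that $Gh\,\pi_i(a)^{-1}\in U$ for all $i$, $a$ and $G$ with $\|G-\pi_i(a)g\|\le\theta$.
\end{minipage}
\end{equation}
Note that $\|g-I\|\le2\tau$ for $g\in U^{-1}$. Enumerate $\Sigma\times\setN^r$ as $(a(j),g_1(j),\ldots,g_r(j))$, $j=1,\ldots,k$. Nothing chosen so far depends on $\Lambda$.

Let $\Lambda^2\ge2/(\beta d_0)$. Decrease $\theta$ so that $\theta\le\kappa\Lambda^{-2}/4$, which preserves~\eqref{E:steer}, and let $T_0\subset T$ be a finite $\theta$-net in $T$. The unperturbed disturbances are $A^{(j)}=\alpha^j$. For each $j$ there are the unperturbed controls
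\[
\begin{array}{lll}
\Lambda\,\alpha^{-j}\pi_i(a(j))\,g_i(j),\quad&i=1,\ldots,r&\text{(type $i$, index $j$)},\\[2pt]
\alpha^{-j}H^\Lambda_{x,y},&x\in T_0,~y\in Q\quad&\text{(type $H$, index $j$)}.
\end{array}
\]
All these matrices are padded with zeros to the sizes $N\times M$ and $M\times N$.

Consider a pair close to this one. Call a product $AB$ a \emph{step}, of the same type as $B$. The step is \emph{matched} if $A$ and $B$ have the same index. Take the ball so small that Lemma~\ref{L:reduce}, with the present $\theta$, applies to the steps of type $H$ and to the other steps divided by $\Lambda$. We may also assume that all matched steps $X$ satisfy $\|X\|\le C_0\Lambda$, with $C_0$ independent of $\Lambda$, and that matched steps of type $H$ satisfy $\|\wedge^2X\|\le2$.

Let $\xi\in\setC$. Steps of type $H$ have two properties.
\begin{enumerate}[(H1)]
\item If $d(\pr\xi,S)\le\beta$ and $X$ is a step of type $H$ with parameters $x,y$, then $\pr X\xi=\alpha^mz''$, where $d(z'',y)\le\beta$ and $\|z''\|\ge\frac14d_0\Lambda\|\pr\xi\|$. Here $m=0$ exactly when the step is matched.
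\item If $\pr\xi\in T$, then for every disturbance there is a matched step $X$ of type $H$ with $\pr X\xi\in T$ and $\|\pr X\xi\|\le2\Lambda^{-1}\|\pr\xi\|$.
\end{enumerate}
In both cases $\pr X\xi=\alpha^mH^\Lambda_{x,y}z$ with $z$ $\theta$-close to $\pr\xi$. In the first case $d(z,x)\ge d_0/2$, and \eqref{E:hyp} applies. In the second case choose $x\in T_0$ within $\theta$ of $\pr\xi$, and any $y\in Q$. Then $d(z,x)\le\kappa\Lambda^{-2}/2$. The component of $H^\Lambda_{x,y}z$ along $e_y$ has modulus at most $\kappa\|z\|/(2\Lambda)$, and its component along $e'_y$ has modulus between $\|z\|/(2\Lambda)$ and $\|z\|/\Lambda$. So its line is within $\kappa$ of $Q^\perp$, and (H2) follows.

\medskip\noindent\textbf{Step 4. Proof of (i).}
Let $u=a_1\ldots a_n$ contain no violation. We choose indices $j_t$ with $a(j_t)=a_t$ successively. For each $i$, apply Lemma~\ref{L:reduce}(ii) to the matched steps of type $i$ with indices $j_1,j_2,\ldots$, divided by $\Lambda$. This gives matrices $\tilde G_{i,t}$ within $\theta$ of $\pi_i(a_t)g_i(j_t)$. Put
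\[
h_{i,0}=I,\qquad h_{i,t}=\tilde G_{i,t}\,h_{i,t-1}\,\pi_i(a_t)^{-1}.
\]
The matrices $h_{i,t-1}$ are determined by $j_1,\ldots,j_{t-1}$. By~\eqref{E:steer} we can choose the components $g_i(j_t)$ so that $h_{i,t}\in U$ for all $i$ at once. Then
\begin{equation}\label{E:conj}
\tilde G_{i,t}\cdots\tilde G_{i,s}=h_{i,t}\,\pi_i(a_s\ldots a_t)\,h_{i,s-1}^{-1}\qquad(s\le t).
\end{equation}

Now let the controls be arbitrary. Cut the sequence of steps after each unmatched step, after each step of type $H$, and between steps of different types. Call the pieces \emph{moves}. A move is either a single step of type $H$, or a string of steps of one type $i$ of which only the last may be unmatched.

A move of type $i$ and length $\ell$ takes $\xi\in\setC$ to a vector with projection $\Lambda^\ell\alpha^mz''$, where
\begin{equation}\label{E:move}
z''\text{ is $\beta$-close to }\gamma z',\qquad z'\text{ is $\beta$-close to }\pr\xi,\qquad\gamma\in\F_i\setminus\{1\},
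\end{equation}
and either $m\ne0$, or $m=0$ and $\gamma\notin F_i$. If all its steps are matched, this follows from Lemma~\ref{L:reduce}(ii) and~\eqref{E:conj}, with $m=0$ and $\gamma=\pi_i(w)$ for a factor $w$ of $u$.

Suppose instead that the last step is unmatched and its control has index $j'$. Let $w$ be the possibly empty word spelled by the matched steps of the move. By Lemma~\ref{L:reduce} and~\eqref{E:conj}, we have $m\ne0$ and $z''=\pi_i(a(j'))g_i(j')z$, where $z$ is $\theta$-close to $h\,\pi_i(w)z'$ for some $h\in U$. Thus $g_i(j')z$ is $5\tau$-close to $\pi_i(w)z'$. Since $5\tau\chi=\beta$, we get~\eqref{E:move} with $\gamma=\pi_i(w\,a(j'))$, which differs from $1$ by the definition of a rule.

Start from a unit vector of $\R^2$ on a line of $Q$. We show by induction that before each move the projection of the current vector is within $\beta$ of $S$, and also within $\beta$ of $Y_i$ if the move has type $i$.

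After a move of type $H$, the projection is within $\beta$ of $Q$ or lies in $D_0$, by (H1) and~\eqref{E:pp}. In a move of type $i$ we have $d(z',Y_i)\le2\beta\le\delta$. Hence $\gamma z'\in D_i$ and $z''\notin D_0$. If $m\ne0$, the new projection lies in $D_0$. If $m=0$, it is within $\beta$ of $S\cap D_i$ by~\eqref{E:safe}, and the next move has a different type. This completes the induction.

By (H1), \eqref{E:pp} and~\eqref{E:move}, a move of type $H$ multiplies the norm of the projection by at least $d_0\Lambda/4$, and any other move multiplies it by at least $(1-\beta)^2\Lambda^\ell$. Therefore $\Phi(\mathbf j)\ge(d_0\Lambda/4)^n$.

\medskip\noindent\textbf{Step 5. Proof of (ii).}
The controller will use matched steps only. If $v=u$, the bound $(C_0\Lambda)^n$ suffices. Otherwise $u'$ is nonempty, and $v$ has a factor $w$ with $\pi_i(w)\in F_i$ for some $i$.

Apply Lemma~\ref{L:reduce}(ii) to the matched steps of type $i$ along $w$, divided by $\Lambda$. For a factor $w'$ of $w$, taken together with its position, let $\tilde G(w')$ be the product of the corresponding matrices $\tilde G_t$. We claim that there are a factor $w'$ and a point $y\in Q$ such that
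\begin{equation}\label{E:access}
d(x,y)\le\delta/2\quad\Longrightarrow\quad\tilde G(w')x\in T.
\end{equation}
Call $w'$ \emph{inaccurate} if $|\pi_i(w')|\le R$ and $\Delta(\tilde G(w'),\pi_i(w'))>3\delta$. A single letter $a$ is not inaccurate, because $\|\pi_i(a)^{-1}\tilde G_t-I\|\le2\tau+\chi\theta\le\beta$.

Suppose that there is an inaccurate factor. Let $w'$ be a shortest one, and put $\gamma=\pi_i(w')$. By Lemma~\ref{L:split} and~\eqref{E:rigid}, the map $f=\gamma^{-1}\tilde G(w')$ is $2$-Lipschitz, and $3\delta<d(fy,y)\le\kappa$ for some $y\in Q$. If $d(x,y)\le\delta/2$, then $2\delta\le d(fx,y)\le2\kappa$. As $\gamma\in W$, this gives~\eqref{E:access}.

If no factor is inaccurate, take $w'=w$ and any $y\in Q$. The map $f=\pi_i(w)^{-1}\tilde G(w)$ is $2$-Lipschitz, by~\eqref{E:rigid} with $G'=\gamma'=I$. If $d(x,y)\le\delta/2$, then $d(fx,y)\le4\delta\le2\kappa$. As $\pi_i(w)\in F$, we again obtain~\eqref{E:access}.

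Let $n_1$ and $n_3$ be the numbers of letters of $u$ before and after $w'$, and put $n_2=|w'|$. Then $n_1,n_3\ge|u'|$. Let $\xi_0\in\R^2$ be a unit vector on the line $y$. For the first $n_1$ steps use type $H$ with second parameter $y$. By (H1), the projection of the image of $\xi_0$ stays within $\beta$ of $y$. Along $w'$ use type $i$. By Lemma~\ref{L:reduce}(ii) and~\eqref{E:access}, the projection arrives in $T$. For the last $n_3$ steps use (H2).

Let $P_1$ be the product of the first $n_1$ steps and $P_2$ the product of the others. Put $e=P_1\xi_0/\|P_1\xi_0\|$. We have
\[
\|P_1\xi_0\|\ge(d_0\Lambda/4)^{n_1},\qquad\|\wedge^2P_1\|\le2^{n_1},\qquad
\|P_2e\|\le2(C_0\Lambda)^{n_2}(2/\Lambda)^{n_3}.
\]
For a unit vector $\zeta$, the component of $P_1\zeta$ orthogonal to $e$ has norm $\|P_1\zeta\wedge e\|\le\|\wedge^2P_1\|/\|P_1\xi_0\|$. Consequently,
\[
\|P_2P_1\|\le\|P_2e\|\,\|P_1\|+\|P_2\|\,\frac{\|\wedge^2P_1\|}{\|P_1\xi_0\|}
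\le C_1^n\bigl(\Lambda^{n-2n_3}+\Lambda^{n-2n_1}\bigr)\le2C_1^n\Lambda^{|v|},
\]
where $C_1$ depends only on $C_0$ and $d_0$. This proves (ii).

Finally, each choice in Steps~1--3 is a choice of finitely many real numbers subject to a condition in the first-order theory of the real field, and we have shown that the condition can be met. By Tarski's decision procedure~\cite{Tar}, these choices can be made effectively, with algebraic values; the sizes of the nets are found by trying $1,2,\ldots$ in turn. The number $\epsilon$ in Lemma~\ref{L:reduce} and the constant $C$ are given by explicit inequalities. Inside the resulting ball we can then find one with rational centre and radius.\qed

\subsection{Proof of Theorem~\ref{T:open}}\label{S:counters}

We construct rules that force a word to describe two counters, in bases $2$ and $3$, running together. From now on $\Sigma$ is the set of edges of a finite directed graph, and a \emph{path} is a word whose edges follow one another.

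\begin{lemma}\label{L:graph}
Let $\lambda:\Sigma\to\F$ satisfy $\lambda(w)\ne1$ for every nonempty closed path $w$, and let $E\subset\F\setminus\{1\}$ be finite. There is a rule for which a path $w$ is a violation if and only if $\lambda(w)\in E$, and every two-letter word that is not a path is a violation.
\end{lemma}

\begin{proof}
Add a free generator $\phi_s$ for each vertex $s$. For an edge $a$ from $s$ to $s'$ put $\pi(a)=\phi_{s'}\lambda(a)\phi_s^{-1}$. A nonempty path $w$ from $s$ to $s'$ has image $\phi_{s'}\lambda(w)\phi_s^{-1}$, in which the two new letters do not cancel. Any word is a concatenation of maximal paths, and no cancellation occurs at their junctions. So no nonempty word has trivial image. Let $F$ consist of all $\phi_{s'}\gamma\phi_s^{-1}$ with $\gamma\in E$, and of the images of the two-letter words that are not paths. The latter contain four new letters, so they are not images of paths.
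\end{proof}

One special case will be used repeatedly. Suppose that each edge is a \emph{checkpoint}, is a \emph{reset}, or carries an integer \emph{weight} $\omega$ with $|\omega|\le J$. Suppose also that every nonempty closed path of weighted edges has nonzero total weight. Label the three kinds of edges by $\gy$, $\gz$ and $\gt^\omega$, where $\gy,\gz,\gt$ are free generators, and take $E=\{\gt^{-j}\gy,\ \gy\gt^j:1\le j\le J\}$. We call the rule given by Lemma~\ref{L:graph} a \emph{balance rule}. A path contains a violation of it exactly when it contains one of the following:
\begin{itemize}
\item a checkpoint followed by a string of weighted edges of negative total weight;
\item a string of weighted edges of positive total weight followed by a checkpoint.
\end{itemize}
Indeed, the total weight of a shortest such string has modulus at most $J$.

Consider the graph with vertices $s_2,s'_2,s_3,s'_3$ and the following edges for $q=2,3$:
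\begin{itemize}
\item a loop at $s_q$, called the \emph{$q$-carry};
\item $q-1$ edges from $s_q$ to $s'_q$, numbered $0,\ldots,q-2$ and called \emph{$q$-flips};
\item a loop at $s'_q$, called the \emph{$q$-fill};
\item one edge from $s'_q$ to $s_{5-q}$, called a \emph{link}.
\end{itemize}
Flips and links are marked. The part of a path between two successive links is a \emph{$q$-block}: it consists of some $q$-carries, one $q$-flip and some $q$-fills. Its \emph{depth} is the number of carries. It is \emph{balanced} if it has equally many carries and fills. A \emph{round} consists of a link, a $2$-block, a link and a $3$-block, so it has four marked edges.

We impose three rules. The first is the balance rule in which links are checkpoints, and carries, flips and fills have weights $1$, $0$ and $-1$. A block together with its two adjacent links contains a violation of this rule exactly when it is unbalanced.

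The other two are the \emph{digit rules}, one for each $q$. In the free group on $\gx_0,\ldots,\gx_{q-1},\gt$ put
\[
\lambda_q(q\text{-carry})=\gx_{q-1}^{-1},\qquad
\lambda_q(q\text{-flip number }j)=\gx_{j+1}\gx_j^{-1},\qquad
\lambda_q(q\text{-fill})=\gx_0.
\]
The carry and the fill of the other base receive $\gt$ and $\gt^{-1}$, and all remaining edges receive $1$. Let $E$ be the set of reduced words of length at most four containing a factor $\gx_{j'}^{-1}\gx_j$ with $j'\ne j$.

Let us check the hypothesis of Lemma~\ref{L:graph}. It is clear for powers of loops. Write out the label of any other closed path generator by generator, in the order of time. In this cyclic sequence, an inverse generator is followed by a generator only inside a $q$-flip. If the label were trivial, we would obtain a closed walk in the Cayley tree. Let $g$ be a vertex of this walk with the least exponent sum. Each visit to $g$ then arrives from some $\gx_jg$ and leaves for $\gx_{j+1}g$. For the largest $j$ that occurs, the edge from $g$ to $\gx_{j+1}g$ is crossed in one direction only. This is impossible for a closed walk in a tree.

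\begin{lemma}\label{L:true}
There is an infinite path, containing no violation, whose first $m$ rounds have total length at most $7m$ for every $m$.
\end{lemma}

\begin{proof}
Let $\nu_q(i)$ be the exponent of $q$ in $i$. In round $i\ge1$ take the balanced $q$-block of depth $\nu_q(i)$ whose flip number is the digit of $i-1$, in base $q$, at position $\nu_q(i)$. The length of the first $m$ rounds is
\[
4m+2\sum_{i\le m}\bigl(\nu_2(i)+\nu_3(i)\bigr)\le4m+2m+m.
\]
The balance rule is satisfied. Let $q^L>m$. For every prefix $w$ of the first $m$ rounds, $\lambda_q(w)\gx_0^L$ is a word without inverse letters. Indeed, after the $i$th $q$-block it equals $\gx_{c_0}\cdots\gx_{c_{L-1}}$, where $i=\sum c_jq^j$. At intermediate times it is a suffix of such a word, or such a word preceded by a nonnegative power of $\gt$. Thus the label of every factor has the form $XY^{-1}$ with $X$ and $Y$ free of inverse letters, and so does not belong to $E$.
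\end{proof}

\begin{lemma}\label{L:count}
Consider a finite or infinite path made of consecutively numbered rounds with balanced blocks. Let $q\in\{2,3\}$ and $h\ge0$, and suppose that no string of at most $q^h+1$ consecutive rounds contains a violation. Then the rounds whose $q$-block has depth greater than $h$ are exactly those whose numbers lie in some one residue class modulo $q^{h+1}$.
\end{lemma}

\begin{proof}
In a $q$-block of depth $p$, say that the carries \emph{read} the digit $q-1$ at levels $0,\ldots,p-1$, that the flip number $j$ reads $j$ and \emph{writes} $j+1$ at level $p$, and that the fills write $0$ at levels $p-1,\ldots,0$. At each level $h\le p$ the digit written is the digit read plus one, modulo $q$. The digit read is $q-1$ exactly when $p>h$.

We prove the lemma by induction on $h$, together with the assertion that each digit read at level $h$ equals the digit last written there, if there is one. The rounds of depth at least $h$ form a residue class modulo $q^h$; this is trivial for $h=0$ and is the induction hypothesis otherwise.

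Take two successive rounds of this class. Let the edge $a$ write $j$ at level $h$ in the first, and let the edge $a'$ read $j'$ at level $h$ in the second. Between $a$ and $a'$ only levels below $h$ are used. Each write there is paired with the next read at the same level. These pairs are nested like brackets, and by induction their digits agree. Since blocks of the other base have trivial label, the path strictly between $a$ and $a'$ has label $1$.

The path from $a$ to $a'$ inclusive therefore has label $\lambda_q(a')\lambda_q(a)$, which belongs to $E$ if $j'\ne j$. This path lies in $q^h+1$ rounds, so $j'=j$. Hence the digits read at level $h$ in successive rounds of the class increase by one modulo $q$. Exactly every $q$th of them equals $q-1$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:open}]
Apply Proposition~\ref{P:sim} to the three rules, and take any pair in the resulting ball. Assertion (i) and Lemma~\ref{L:true} give $\mu\ge C^{-1}\Lambda^{4/7}$.

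Let $u$ be any word of length $n\ge2$. We show that some cyclic shift of $u$ has a decomposition as in assertion (ii) with
\begin{equation}\label{E:sqrt}
\#(v)\le2\sqrt n+12.
\end{equation}
A violation of length at most $n$ in the periodic word $\ldots uuu\ldots$ can be moved to the centre of a cyclic shift of $u$, after adding one letter to it if parity requires. If $u$ is not a closed path, there is such a violation of length two. Otherwise $\#(u)=4m$ for an integer $m$. If $m\le3$, take $v=u$.

Let $m\ge4$. The periodic path has $m$ rounds in each period. Since $2^{\nu_2(m)}3^{\nu_3(m)}\le m$, we can choose $q$ such that $q^h\le\sqrt m$ for $h=\nu_q(m)$. An unbalanced block gives a violation within two rounds. If all blocks are balanced, there is a violation within $q^h+1$ rounds. For otherwise Lemma~\ref{L:count} would give a residue class modulo $q^{h+1}$ invariant under translation by $m$, whereas $q^{h+1}$ does not divide $m$. In either case a violation lies within at most $\sqrt m+1\le m-1$ consecutive rounds. It is shorter than $u$, and \eqref{E:sqrt} follows from $4m\le n$.

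A cyclic shift of the factors $A_tB_t$ does not change the spectral radius of their product. Hence assertion (ii) gives $\bar\mu_n\le C^n\Lambda^{2\sqrt n+12}$, and so $\hat\mu\le C$. Choose $\Lambda$ with $\Lambda^{2/7}>CK$, and multiply all controls by $\Lambda^{-2/7}$. This gives an open set on which $\hat\mu<1/K$ and $\mu>K$. The last assertion of the theorem follows from~\eqref{E:chain} and the stabilizability criterion of~\cite{Koz}.
\end{proof}

\subsection{Proof of Theorem~\ref{T:undec}}

We use the following theorem of Conway~\cite{Con}. Consider maps $f(m)=b_jm/p$ for $m\equiv j\pmod p$, where $p,b_0,\ldots,b_{p-1}$ are positive integers such that $f$ takes positive integers to positive integers. No algorithm decides, given such an $f$ and an integer $m_0\ge2$, whether the orbit of $m_0$ contains $1$. Given $f$ and $m_0$, we shall compute a ball on which $\mu<1/K$ if the orbit contains $1$, and $\mu>K$ otherwise.

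Consider infinite words made of \emph{segments} $\$\,1^{m_i}$, $i=0,1,\ldots$, where $m_0$ is the given number and the other $m_i\ge2$ are arbitrary. Tag each letter of the $i$th segment with the parity of $i$, with $m_i\bmod p$, and with whether $i=0$. The prefixes of these tagged words form a regular language. So we can construct a finite graph $\Gamma$, with labelled edges and an initial vertex from which all vertices are reachable, whose paths from the initial vertex read exactly these prefixes.

In the graph of Section~\ref{S:counters}, replace the vertex $s_2$ and its loop by $\Gamma$. The link from $s'_3$ now enters the initial vertex, and a copy of the $2$-flip leaves every vertex of $\Gamma$. Keep the three rules, treating every edge of $\Gamma$ as a $2$-carry. Flips and links remain the marked edges.

For each $e\in\{0,1\}$ add a balance rule as follows.
\begin{itemize}
\item In segments with $i\equiv e\pmod2$, the letter $\$$ is a checkpoint, and a letter $1$ with residue tag $j$ has weight $b_j$.
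\item In segments with $i\not\equiv e\pmod2$ and $i\ge1$, the letter $\$$ has weight $0$, and a letter $1$ has weight $-p$.
\item All other edges are resets.
\end{itemize}
A closed path of weighted edges contains no letter $\$$, since parities alternate. It therefore has nonzero weight, as a balance rule requires.

Call a segment \emph{complete} if it is followed by $\$$. A path in $\Gamma$ from the initial vertex satisfies the two new rules exactly when, for each complete segment $\$\,1^m$, the next segment has at most $f(m)$ letters $1$, and exactly $f(m)$ if it is complete. Apply Proposition~\ref{P:sim} to all five rules.

Suppose that the orbit of $m_0$ avoids $1$. It defines an infinite path in $\Gamma$ satisfying the new rules. In the path of Lemma~\ref{L:true}, replace each maximal string of $2$-carries by the prefix of this infinite path of the same length. The result contains no violation, because the edges outside $\Gamma$ are resets for the new rules. Hence $\mu\ge C^{-1}\Lambda^{4/7}$ on the ball.

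Suppose that the orbit contains $1$. A complete segment has at least two letters $1$, so the paths in $\Gamma$ from the initial vertex that satisfy the new rules have length at most some $h$. Thus all $2$-blocks of a word without violations have depth at most $h$. By Lemma~\ref{L:count}, such a word has fewer than $2^{h+1}$ full rounds. Hence there is an $L$ such that every word with at least $L$ marked letters contains a violation.

Given a word $u$, let $v$ be its shortest central factor with $\#(v)\ge L$, or let $v=u$ if there is none. Then $\#(v)\le L+1$. Assertion (ii) of Proposition~\ref{P:sim} gives $\mu_n\le C^n\Lambda^{L+1}$, so $\mu\le C$ on the ball.

Choose $\Lambda$ with $\Lambda^{2/7}>CK$, multiply the controls by $\Lambda^{-2/7}$, and pass to a rational ball inside the resulting open set. Together with Conway's theorem, this proves (i).

Suppose that an algorithm contradicted (ii). Given $f$ and $m_0$, run it in parallel on all rational points of the computed ball, and at the same time follow the orbit of $m_0$. If the orbit contains $1$, we discover this, and none of the runs halts. Otherwise one of the runs halts. This again contradicts Conway's theorem.\qed

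\subsection{Proof of Theorem~\ref{T:slack}}

By homogeneity, to prove~\eqref{E:slack} it suffices to assume that $\per(\setA,\setB)<\exp(-\delta)$ for some $\delta>0$ and to deduce $\mu(\setA,\setB_\varepsilon)\le1$. Inequalities between vectors are understood coordinatewise.

\medskip\noindent\textbf{Step 1. A finite automaton.}
Partition $\mathrm O(N)$ into finitely many \emph{cells} of diameter at most $\varepsilon$. Let $s,s'$ be cells and $z\in(\delta\mathbb Z)^N$. Call $(s,z,s')$ a \emph{transition} for $A\in\setA$ if there are $B\in\setB$, $O\in s$ and $O'\in s'$ such that $R=O'^{-1}ABO$ is upper triangular and
\[
z_i-\delta<\log|R_{ii}|\le z_i\qquad(i=1,\ldots,N).
\]
By compactness and invertibility, only finitely many triples occur. Identifying matrices $A$ with the same transitions, we obtain a finite alphabet $\Sigma$. A \emph{run} on a word is a sequence of transitions for its letters, each starting at the cell where the previous one ends. Its \emph{weight} is the sum of its vectors $z$.

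For $a\in\Sigma^{\mathbb Z}$ write $a[i,j)=a_i\ldots a_{j-1}$. Let $f_n(a)$ be the supremum of
\[
\log\min_{B_t\in\setB_\varepsilon}\|A_nB_n\cdots A_1B_1\|
\]
over all matrices $A_1,\ldots,A_n$ representing the letters of $a[0,n)$. The functions $f_n$ are continuous and subadditive with respect to the shift $\sigma$. For such a sequence, $\lim_n\max f_n/n$ is the supremum of $\lim_n\int f_n\,d\nu/n$ over ergodic invariant probability measures $\nu$, see~\cite{Sch}. Here the first limit is $\log\mu(\setA,\setB_\varepsilon)$. Fix an ergodic $\nu$. By Kingman's theorem~\cite{Kin}, $f_n/n$ tends almost everywhere to a constant $\lambda$, and we must show that $\lambda\le0$.

We need two facts about runs.
\begin{enumerate}[(R1)]
\item If there is a run on $a[0,\infty)$ whose weight per letter converges to $\bar z$, then $\limsup f_n(a)/n\le\max_i\bar z_i$.
\item For every nonempty word $u$ there is a run on some power of $u$ that starts and ends at the same cell and has weight at most $0$.
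\end{enumerate}

For (R1), take any representatives $A_t$, and let $B_t,O_t,O'_t,R_t$ realize the transitions. For $t\ge2$ replace $B_t$ by $B_tO_tO'^{-1}_{t-1}\in\setB_\varepsilon$. The product becomes $O'_nR_n\cdots R_1O_1^{-1}$. Each entry of $R_n\cdots R_1$ is a sum of at most $(n+1)^N$ terms. Each term consists of fewer than $N$ bounded off-diagonal factors and of products of diagonal entries over at most $N$ time intervals. Its modulus is therefore at most $\exp(n\max_i\bar z_i+o(n))$, uniformly in the representatives.

For (R2), fix representatives of the letters of $u$. By the assumption on $\per$, there are controls along some power $u^j$ giving a product of norm at most $\exp(-\delta j|u|)$. Repeat them periodically and perform successive QR factorizations. This gives a run that visits the same cell at the ends of two different periods. Between these two times, say $n$ steps apart, the product of the triangular factors has norm at most $\exp(-\delta n)$. The same bound holds for its diagonal entries, so this part of the run has weight at most $0$.

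\medskip\noindent\textbf{Step 2. A stationary factorization.}
For a word $u$ let $\psi(u)$ be the set of pairs of cells joined by a run on $u$. This is a homomorphism into a finite semigroup of relations; let $p$ be the size of that semigroup. Apply Ramsey's theorem to the colouring of pairs $i<j$ by $\psi(a[i,j))$. It shows that some shift of every $a$ lies in a set
\[
E=\{a:~\psi(a[-\ell,0))=e,~\psi(a[0,n))=e\text{ for infinitely many }n\},
\]
where $e$ is an idempotent and $\ell\ge1$. There are countably many such sets, so we can fix one with $\nu(E)>0$.

We use the merging relation familiar from the theory of automata on infinite words. Call two times $i,j$ of visits of an orbit to $E$ \emph{equivalent} if $\psi(a[i,n))=\psi(a[j,n))$ for some $n>\max\{i,j\}$, and hence for all larger $n$. There are at most $p$ classes. If $i$ and $j\ge i+\ell$ are equivalent, then for a suitable large $n$
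\[
\psi(a[i,j))=\psi(a[i,j))\,e=\psi(a[i,n))=\psi(a[j,n))=e.
\]

For $a\in E$ let $\tau(a)$ be the first positive visit time equivalent to $0$. Each orbit has at most $p$ visits with no later equivalent visit. By Poincar\'e recurrence, $\tau$ is therefore finite almost everywhere. The map $\Theta(a)=\sigma^{\tau(a)}a$ is injective and is piecewise a power of $\sigma$, so it preserves the restriction of $\nu$ to $E$. Each point lies in at most $p$ of the sets $\sigma^j\{a\in E:\tau(a)>j\}$, $j\ge0$. Hence $\int_E\tau\,d\nu\le p$.

Pass to a typical ergodic component of $\Theta^\ell$. We obtain a random sequence $a$, still satisfying $f_n(a)/n\to\lambda$ almost surely, together with a factorization $a[0,\infty)=u_1u_2\ldots$\,. The words $u_i$ form a stationary ergodic process, have integrable lengths, and satisfy $\psi(u_i)=e$.

\medskip\noindent\textbf{Step 3. Construction of a run.}
Let $s$ be a cell with $(s,s)\in e$, and let $\psi(u)=e$. Define $g_s(u)$ as the minimum of $\max_iz_i$ over the convex hull of the weights of runs on $u$ from $s$ to $s$. Concatenating runs gives $g_s(uu')\le g_s(u)+g_s(u')$. By Kingman's theorem, $g_s(u_1\ldots u_m)/m$ tends to a constant $c_s$, almost surely and in mean.

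Apply (R2) to $u=u_1\ldots u_m$ with $m\ge2$, and let $s$ be the initial cell of the resulting run. Every cell $s'$ that this run visits at a boundary of one of the words $u_i$ satisfies $(s,s')\in e$ and $(s',s)\in e$. In each copy of $u$ we can therefore change the run on $u_1$ and $u_m$ so that it starts and ends at $s$. Averaging over the copies gives
\[
g_s(u_1\ldots u_m)\le\mathrm{const}\cdot(|u_1|+|u_m|).
\]
The right-hand side is almost surely $o(m)$. Some cell $s$ occurs for infinitely many $m$, and for that cell $c_s\le0$.

Fix such an $s$. Given $\epsilon>0$, choose $m$ so that the expectation of $g_s(u_1\ldots u_m)$ is at most $\epsilon m$. Group the words $u_i$ into consecutive strings $U_1,U_2,\ldots$ of $m$ words each. On each $U_j$ choose a random run from $s$ to $s$, independently given the words. Take its distribution to depend only on $U_j$, and its mean weight $z(U_j)$ to attain the minimum defining $g_s(U_j)$.

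The deviations of the weights from their means form a stationary integrable martingale difference sequence, so their averages tend to zero almost surely. By Birkhoff's theorem, the averages of $z(U_j)$, $g_s(U_j)$ and $|U_j|$ converge. With positive probability the limit for $g_s(U_j)$ is at most $\epsilon m$. Since $m\le|U_j|=o(j)$, the weight per letter of the concatenated run then converges to a vector with all coordinates at most $\epsilon$. By (R1), $\lambda\le\epsilon$. This proves~\eqref{E:slack}.

As $\varepsilon\to0$, the sets $\setB_\varepsilon$ converge to $\setB$. So the second assertion of the theorem follows from~\eqref{E:chain} and~\eqref{E:slack}. The function $\mu=\inf_n\mu_n^{1/n}$ is upper semicontinuous on the complete metric space of pairs of compact sets, and hence is continuous at the points of a residual set. For $N\le M$, the pairs with all products $AB$ invertible form an open set. It is dense, because compact sets can be approximated by finite sets in general position. This proves the last assertion.\qed

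\subsection{Proof of Theorem~\ref{T:eta}}

By the spanning condition and the finiteness of $\setB$, there is a $c>0$ such that
\[
\max_{A_i\in\setA}|\tr(A_LB_L\cdots A_1B_1X)|\ge c\|X\|
\]
for all $X\in\setM(N,N)$ and all $B_1,\ldots,B_L\in\setB$. Given $n+L$ controls, choose the first $n$ disturbances so that the product has norm at least $\eta_n$. Then choose the last $L$ disturbances by the inequality above. Since $\rho(X)\ge|\tr X|/N$, we obtain $\bar\eta_{n+L}\ge c\,\eta_n/N$. Hence $\check\eta\ge\eta$, and the three quantities coincide.

The points of $\setP_{k,l}$ at which the condition fails for $L=2N$ form an algebraic set, so it remains to find one point outside it. Let $D=\operatorname{diag}(1,\ldots,N)$, and let $J$ be the matrix with all entries equal to $1$. Take all controls equal to $I$ and two of the disturbances equal to $D$ and $J$, padding with zeros if $M>N$. For $0\le i,j<N$, the product $D^iJD^{2N-2-i-j}JD^j$ has $2N$ factors and is a positive multiple of $D^iJD^j$. The matrices $D^iJD^j$ span $\setM(N,N)$, by the nonvanishing of the Vandermonde determinant.\qed

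\begin{thebibliography}{99}

\bibitem{AGMM} M.~Akian, S.~Gaubert, L.~Marchesini, I.~Morris, Continuity and approximability of competitive spectral radii, arXiv:2505.22468 (2025).

\bibitem{ACD} E.~Asarin, J.~Cervelle, A.~Degorre, C.~Dima, F.~Horn, V.~Kozyakin, Entropy games and matrix multiplication games, in: STACS 2016, LIPIcs 47, 11:1--11:14; arXiv:1506.04885.

\bibitem{ABY} A.~Avila, J.~Bochi, J.-C.~Yoccoz, Uniformly hyperbolic finite-valued $\mathrm{SL}(2,\R)$-cocycles, Comment. Math. Helv. 85 (2010) 813--884.

\bibitem{BW} M.~A. Berger, Y.~Wang, Bounded semigroups of matrices, Linear Algebra Appl. 166 (1992) 21--27.

\bibitem{BM} J.~Bochi, I.~D. Morris, Continuity properties of the lower spectral radius, Proc. London Math. Soc. 110 (2015) 477--509; arXiv:1309.0319.

\bibitem{BD} C.~Bonatti, L.~J. D\'iaz, Persistent nonhyperbolic transitive diffeomorphisms, Ann. of Math. 143 (1996) 357--396.

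\bibitem{Con} J.~H. Conway, Unpredictable iterations, in: Proceedings of the 1972 Number Theory Conference, University of Colorado, Boulder, 1972, 49--52.

\bibitem{Dai} X.~Dai, Robust periodic stability implies uniform exponential stability of Markovian jump linear systems and random linear ordinary differential equations, arXiv:1307.4209 (2013).

\bibitem{Gur} L.~Gurvits, Stability of discrete linear inclusion, Linear Algebra Appl. 231 (1995) 47--85.

\bibitem{Kin} J.~F.~C. Kingman, The ergodic theory of subadditive stochastic processes, J. Roy. Statist. Soc. Ser. B 30 (1968) 499--510.

\bibitem{Koz} V.~Kozyakin, Minimax joint spectral radius and stabilizability of discrete-time linear switching control systems, arXiv:1712.06805 (2017).

\bibitem{Mor} I.~D. Morris, Stability with respect to periodic switching laws does not imply global stability under arbitrary switching, arXiv:2510.08074 (2025).

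\bibitem{MS} D.~E. Muller, P.~E. Schupp, Groups, the theory of ends, and context-free languages, J. Comput. System Sci. 26 (1983) 295--310.

\bibitem{QSDL} T.~Quartz, I.~O. Shevchenko, H.~De~Sterck, J.~Liu, Mortality is undecidable for $2\times2$ integer matrices, arXiv:2611.06562 (2026).

\bibitem{RS} G.-C. Rota, G.~Strang, A note on the joint spectral radius, Indag. Math. 22 (1960) 379--381.

\bibitem{Sch} S.~J. Schreiber, On growth rates of subadditive functions for semiflows, J. Differential Equations 148 (1998) 334--350.

\bibitem{Tar} A.~Tarski, A Decision Method for Elementary Algebra and Geometry, 2nd ed., University of California Press, 1951.

\bibitem{TB} J.~N. Tsitsiklis, V.~D. Blondel, The Lyapunov exponent and joint spectral radius of pairs of matrices are hard---when not impossible---to compute and to approximate, Math. Control Signals Systems 10 (1997) 31--40.

\end{thebibliography}

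\end{document}
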